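# Bayesian model predictive control: A short proof of the regret bound using posterior matching and random thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian model predictive control (MPC) learns an unknown plant and objective by running, in each episode, the controller that belongs to one posterior sample. Its regret is known to be bounded in terms of the Kolmogorov and eluder dimensions of the model class. The established proof, however, rests on least-squares confidence sets and on a combinatorial analysis of their widths. We give a self-contained proof of the same bound that needs neither. A posterior sample has the same expected squared residual as the true model, which bounds its error on past data. Randomly thinning the visited points then produces an eluder sequence, which bounds its error on new data.

**Keywords:** posterior sampling, predictive control, regret bounds, eluder dimension, probabilistic method

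## 1. Introduction

A predictive controller that learns its model during operation must balance good performance against the collection of informative data. For episodic tasks, Wabersich and Zeilinger (2020a) achieve this balance with the posterior sampling scheme of Strens (2000). Their main result, Corollary 1 of that paper, bounds the Bayesian regret relative to the MPC controller that knows the true parameters.

That result is deduced from Osband and Van Roy (2014, Theorem 1), whose proof extends the bandit analysis of Russo and Van Roy (2013, 2014). It first builds confidence sets around a least-squares estimate, using a time-uniform martingale inequality and a high-probability bound on a discretization error. A pigeonhole argument over disjoint subsequences, adjusted for episodes, then counts how often these sets are wide. Finally, the widths are sorted and summed, and the event that a confidence set fails is treated separately.

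Later analyses exploit particular model classes, see Li and Luo (2024) for linear mixture models and Flynn et al. (2026) for Gaussian processes. For general classes, Dann et al. (2021) and Zhong et al. (2022) compare prediction errors directly with errors on past data. We adopt this division of the problem, although their results concern optimistically modified posteriors. The connection to the eluder dimension is still commonly made by partitioning the visited points into subsequences, see, e.g., Bakhtiari et al. (2026) and Pedramfar and Ravanbakhsh (2026).

We shorten both halves of the analysis. The error on past data is obtained by applying the posterior matching identity to the squared residual, so that no estimator, confidence set or failure event appears. The error on new data is obtained by marking at most one random step per episode and applying Markov's inequality, which replaces the pigeonhole argument together with its adjustment for episodes. To our knowledge, these two arguments have not been used for this bound before.

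The tools behind them are known. The first argument ends with the offset process of Liang et al. (2015), whose martingale form is used by Ziemann and Tu (2022) to analyze least squares. The second is an instance of the deletion method from combinatorics (Alon and Spencer, 2016, Chapter 3).

Sections 2 to 4 fix the setting, and Section 5 contains the complete proof. Section 6, which is not needed for the main result, shows that the same approach also attains the logarithmic factor of Osband and Van Roy (2014).

## 2. System class and predictive control policy

The plant is

$$
x(k+1)=f(x(k),u(k);\theta)+w(k),\qquad k=0,\dots,N-1,
$$

with state $x(k)\in\mathbb R^n$, input $u(k)$ and i.i.d. process noise $w(k)$. The stage cost is $\ell(k,x,u;\theta)$, and $\theta$ collects the parameters of both functions.

For a parameter value $\vartheta$, the MPC policy $\pi_\vartheta(k,x)$ solves the noise-free, soft-constrained optimal control problem for $f(\cdot\,;\vartheta)$ and $\ell(\cdot\,;\vartheta)$ over the remaining horizon and returns the first input. We use only that $\pi$, like $f$ and $\ell$, is jointly measurable.

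Let $V^\theta_{\vartheta,k}(x)$ be the expected cost of steps $k,\dots,N-1$ when $\pi_\vartheta$ controls the plant with parameter $\theta$ from $x(k)=x$. Then $V^\theta_{\vartheta,N}=0$ and

$$
V^\vartheta_{\vartheta,k}(x)=\ell(k,x,u;\vartheta)+\mathbb E_w\big[V^\vartheta_{\vartheta,k+1}(f(x,u;\vartheta)+w)\big],\qquad u=\pi_\vartheta(k,x). \tag{1}
$$

## 3. Problem formulation

The true parameter $\theta$ is drawn from a known prior. The plant is operated for episodes $e=0,\dots,N_E-1$, giving $T=N_EN$ steps $s=(k,e)$, which we order chronologically. Initial states are drawn from a fixed distribution. Each initial state and each process noise is independent of $\theta$ and of everything that precedes it.

At step $s$, the learner visits $z_s=(k,x_s,u_s)$ and records this point, the next state $f(z_s;\theta)+w_s$ and the noisy cost $\ell(z_s;\theta)+\epsilon_s$. Here $f$ ignores the component $k$. We write $P_e$ for the set of steps before episode $e$ and $\mathbb D_e$ for the data recorded at these steps.

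Dynamics and cost will be treated together. Throughout, $(g,\xi,\sigma)$ stands for either $(f,w,\sigma_w)$ or $(\ell,\epsilon,\sigma_\epsilon)$, and $g_\vartheta=g(\cdot\,;\vartheta)$. The observations are then $y_s=g_\theta(z_s)+\xi_s$. The noise is $\sigma$-sub-Gaussian with $\sigma>0$, that is,

$$
\mathbb E\big[\exp\langle v,\xi_s\rangle\mid\mathcal F_s\big]\le\exp\big(\sigma^2\|v\|^2/2\big)\quad\text{for all }v, \tag{2}
$$

where $\mathcal F_s$ is generated by $\theta$ and the entire history up to and including $z_s$. All norms are Euclidean.

If the policy $\pi_{\theta_e}$ is used in episode $e$, the Bayesian cumulative regret is

$$
\mathrm{CR}(N_E)=\sum_{e=0}^{N_E-1}\mathbb E[\Delta_e],\qquad \Delta_e=V^\theta_{\theta_e,0}(x_{0,e})-V^\theta_{\theta,0}(x_{0,e}).
$$

**Assumption 1.** For $g\in\{\ell,f\}$ there is a constant $c_g$ such that $\|g_\vartheta(z)\|\le c_g$ for all admissible $\vartheta$ and $z$.

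The complexity of the class $\{g_\vartheta\}$ is measured as in Osband and Van Roy (2014). Let $M_g(\alpha)$ be the smallest number of class members such that every member is within uniform distance $\alpha$ of one of them. The *Kolmogorov dimension* is

$$
\dim_K(g)=\limsup_{\alpha\downarrow0}\frac{\log M_g(\alpha)}{\log(1/\alpha)} .
$$

Points $z_1,\dots,z_q$ form an *eluder sequence at scale $r$* if for every $i$ there is a difference $h_i$ of two class members with

$$
\|h_i(z_i)\|>r\qquad\text{and}\qquad\sum_{j<i}\|h_i(z_j)\|^2\le r^2. \tag{3}
$$

The *eluder dimension* $\dim_E(g)$ is the largest length of such a sequence at any scale $r\ge1/T$.

## 4. Posterior sampling of predictive controllers

> **Bayesian MPC.** For each episode $e$:
> 1. Draw $\theta_e$ from the posterior of $\theta$ given $\mathbb D_e$, using fresh randomness.
> 2. Run $\pi_{\theta_e}$ for $N$ steps.
> 3. Append the observations to $\mathbb D_e$ to form $\mathbb D_{e+1}$.

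Given $\mathbb D_e$, the parameters $\theta$ and $\theta_e$ are independent and identically distributed. This yields the *posterior matching* identity (Russo and Van Roy, 2014), also known as the Nishimori identity:

$$
\mathbb E[F(\theta_e,\mathbb D_e)]=\mathbb E[F(\theta,\mathbb D_e)]\quad\text{for every integrable }F. \tag{4}
$$

The next section uses the posterior only through (4), once for the cost-to-go and once for the squared residual.

## 5. Bound on the cumulative regret

Define the error of the sampled model, its squared size on past data, and its cumulative size on new data by

$$
\delta_e=g_{\theta_e}-g_\theta,\qquad S_e=\sum_{s\in P_e}\|\delta_e(z_s)\|^2,\qquad E_g=\sum_{e=0}^{N_E-1}\sum_{k=0}^{N-1}\|\delta_e(z_{k,e})\|.
$$

We first bound the regret by $E_\ell$ and $E_f$. We then bound the mean of $S_e$, and finally bound $E_g$ in terms of $\sum_eS_e$. For the class under consideration we abbreviate

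$$
c=c_g,\qquad M=M_g(T^{-2}),\qquad d=\min\{\dim_E(g),N_E\},
$$

and we may assume that $M$ is finite.

The first step is due to Osband et al. (2013) and Osband and Van Roy (2014). It requires a regular cost-to-go.

**Assumption 2.** There is a constant $L_V$ such that, for all $\vartheta$, all $k$, and all $x^+,\tilde x^+$ in the range of $f$,

$$
\mathbb E_w\big|V^\vartheta_{\vartheta,k+1}(x^++w)-V^\vartheta_{\vartheta,k+1}(\tilde x^++w)\big|\le L_V\|x^+-\tilde x^+\|.
$$

Assumptions 1 and 2 are the hypotheses of Wabersich and Zeilinger (2020a) in the form in which their derivation uses them: the bounds apply to norms, $L_V$ is a single constant, and the Lipschitz estimate is evaluated at values of $f$. Compare also Wabersich and Zeilinger (2020b, Assumptions 1 and 2).

**Lemma 1.** $\mathrm{CR}(N_E)\le\mathbb E[E_\ell]+L_V\,\mathbb E[E_f]$.

*Proof.* Fix an episode $e$, omit its index from states and points, and put $W_k=V^{\theta_e}_{\theta_e,k}$. Applying (4) to $F(\vartheta)=\mathbb E_{x_0}V^\vartheta_{\vartheta,0}(x_0)$ replaces the benchmark $V^\theta_{\theta,0}$ by $W_0$. Since $W_N=0$, telescoping gives

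$$
\mathbb E[\Delta_e]=\mathbb E\Big[\sum_{k=0}^{N-1}\ell_\theta(z_k)-W_0(x_0)\Big]=\sum_{k=0}^{N-1}\mathbb E\big[\ell_\theta(z_k)+W_{k+1}(x_{k+1})-W_k(x_k)\big].
$$

By (1), the $k$-th bracket on the right has conditional mean, given $\mathcal F_{k,e}$,

$$
\ell_\theta(z_k)-\ell_{\theta_e}(z_k)+\mathbb E_w\big[W_{k+1}(f_\theta(z_k)+w)-W_{k+1}(f_{\theta_e}(z_k)+w)\big].
$$

Apply Assumption 2 and sum over $k$ and $e$. ∎

For the second step, recall that the analysis of least squares starts from the fact that the estimate fits the data at least as well as the true model. In expectation, a posterior sample fits the data exactly as well, so we can analyze it directly.

**Lemma 2.** For every episode $e$,

$$
\mathbb E[S_e]\le\beta:=8\sigma^2\log M+4(\sigma\sqrt n+c)/T .
$$

*Proof.* All sums over $s$ run through $P_e$. Applying (4) to the squared residual $F(\vartheta,\mathbb D_e)=\sum_s\|y_s-g_\vartheta(z_s)\|^2$ gives

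$$
\mathbb E\sum_s\|\xi_s-\delta_e(z_s)\|^2=\mathbb E\sum_s\|\xi_s\|^2,
\qquad\text{that is,}\qquad
\mathbb E[S_e]=2\,\mathbb E\sum_s\langle\xi_s,\delta_e(z_s)\rangle .
$$

Doubling the last equation and subtracting $\mathbb E[S_e]$ yields

$$
\mathbb E[S_e]=\mathbb E[X(\delta_e)],\qquad X(h):=\sum_s\big(4\langle\xi_s,h(z_s)\rangle-\|h(z_s)\|^2\big). \tag{5}
$$

Suppose that the function $h$ is determined by $\theta$. Then $h(z_s)$ is $\mathcal F_s$-measurable. By (2) with $v=h(z_s)/(2\sigma^2)$, the factor of $\exp(X(h)/(8\sigma^2))$ belonging to step $s$ has conditional mean at most one. Removing the factors one at a time, starting with the last, gives

$$
\mathbb E\exp\big(X(h)/(8\sigma^2)\big)\le1. \tag{6}
$$

Let $g^1,\dots,g^M$ be a cover of the class at precision $T^{-2}$. By Jensen's inequality and (6),

$$
\mathbb E\max_jX(g^j-g_\theta)\le8\sigma^2\log\sum_{j=1}^M\mathbb E\exp\frac{X(g^j-g_\theta)}{8\sigma^2}\le8\sigma^2\log M .
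$$

One of the functions $g^j-g_\theta$ is uniformly within $T^{-2}$ of $\delta_e$, and both are bounded by $2c$. Substituting it for $\delta_e$ changes each of the at most $T$ summands in (5) by at most $4T^{-2}(\|\xi_s\|+c)$. By (2), each coordinate of $\xi_s$ has second moment at most $\sigma^2$, so $\mathbb E\|\xi_s\|\le\sigma\sqrt n$. The claim follows. ∎

The third step holds for each trajectory separately. A step with a large prediction error satisfies the first condition in (3). To obtain the second condition, we discard most of the earlier steps at random.

**Lemma 3.** On every trajectory, with $S=\sum_eS_e$,

$$
E_g\le1+2cNd+2\sqrt{dNS}\,\log(1+2cT).
$$

*Proof.* If $d=0$, no error exceeds $1/T$ and $E_g\le1$, so assume $d\ge1$. Fix the trajectory, and let $J(r)$ be the set of steps $(k,e)$ with $\|\delta_e(z_{k,e})\|>r$.

Take $r\ge1/T$ and $0<p\le1/N$. Independently in each episode, mark at most one step, choosing each of the $N$ steps with probability $p$. Keep a step $(k,e)\in J(r)$ if it is marked and

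$$
Y_e:=\sum_{s\in P_e\text{ marked}}\|\delta_e(z_s)\|^2\le r^2 .
$$

The kept steps lie in distinct episodes. In chronological order, their points therefore satisfy (3), with $\delta_e$ serving for the point from episode $e$. Hence at most $d$ steps are kept.

On the other hand, $Y_e$ has mean $pS_e$ and is independent of the mark in episode $e$. By Markov's inequality, a step $(k,e)\in J(r)$ is kept with probability at least $p(1-pS_e/r^2)$. Thus

$$
d\ \ge\sum_{(k,e)\in J(r)}p\Big(1-\frac{pS_e}{r^2}\Big)\ \ge\ p\,|J(r)|-\frac{p^2NS}{r^2}. \tag{7}
$$

The choice $1/p=N+r^{-1}\sqrt{NS/d}$ gives

$$
|J(r)|\le\frac dp+\frac{pNS}{r^2}\le Nd+\frac{2\sqrt{dNS}}{r}.
$$

Finally, $E_g=\int_0^{2c}|J(r)|\,\mathrm dr$. Use $|J(r)|\le T$ for $r<1/T$ and the last display for $r\ge1/T$. ∎

Combining the three steps gives Corollary 1 of Wabersich and Zeilinger (2020a), together with an explicit version of it.

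**Theorem.** Under Assumptions 1 and 2, Bayesian MPC satisfies, for every prior and every $N_E\ge1$,

$$
\mathrm{CR}(N_E)\le R_\ell+L_VR_f,\qquad R_g=1+2cNd+2\sqrt{d\beta T}\,\log(1+2cT), \tag{8}
$$

where $c$, $d$ and $\beta$ are evaluated for the class $g$. In particular, with $\tilde{\mathcal O}$ hiding factors logarithmic in $N_E$,

$$
\mathrm{CR}(N_E)\le\tilde{\mathcal O}\Big(\sigma_\epsilon\sqrt{\dim_K(\ell)\dim_E(\ell)N_EN}+L_V\sigma_w\sqrt{\dim_K(f)\dim_E(f)N_EN}\Big). \tag{9}
$$

*Proof.* Lemma 2 and Jensen's inequality give $\mathbb E\sqrt{NS}\le\sqrt{\beta T}$. Lemma 3 then yields $\mathbb E[E_g]\le R_g$, and Lemma 1 gives (8).

As $N_E\to\infty$, we have $\log M\le(2\dim_K(g)+o(1))\log T$ by definition. Moreover, $d\le N_E$ implies $Nd\le\sqrt N\sqrt{dT}$, so the first two terms of $R_g$ are of lower order. Therefore

$$
R_g\le(8+o(1))\,\sigma\sqrt{\dim_K(g)\dim_E(g)\,T}\,(\log T)^{3/2},
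$$

which is (9). ∎

As with the original statement, the shorthand (9) presupposes positive, finite Kolmogorov dimensions. The explicit bound (8) does not.

The stage cost may also include a known, integrable penalty on constraint violations, provided Assumption 2 holds for the penalized cost-to-go. Such a penalty cancels from all residuals and model differences, so Lemmas 2 and 3 are unaffected.

As a special case, consider a linear class $g_\vartheta=\vartheta^\top\Phi$ with bounded features $\Phi$ and bounded $\vartheta\in\mathbb R^{a\times b}$. Here $\dim_K(g)\le ab$, and $\dim_E(g)=\tilde{\mathcal O}(ab)$ by Osband and Van Roy (2014, Proposition 2). With $n_\ell$ cost features and $n_f$ dynamics features, (9) becomes

$$
\mathrm{CR}(N_E)\le\tilde{\mathcal O}\big((\sigma_\epsilon n_\ell+L_V\sigma_w\,n\,n_f)\sqrt{N_EN}\big).
$$

The specialization printed as Corollary 2 in Wabersich and Zeilinger (2020a) has different powers of the dimensions. These do not follow from this substitution, and we do not claim them.

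## 6. Refinement of the logarithmic factor

The bound (8) carries one more factor of $\log T$ than the explicit bound of Osband and Van Roy (2014). This makes no difference to (9). The factor can nevertheless be removed by using that $\theta$ and $\theta_e$ can be exchanged, which controls $B=\max_eS_e$.

**Proposition.** In (8), $R_g$ can be replaced by $1+4cNd+4\sqrt{d\beta'T}$, where $\beta'=8\sigma^2\log(N_EM)+16c/T$.

*Proof.* Let $\bar g_\vartheta$ be the first element of the cover within $T^{-2}$ of $g_\vartheta$. Fix $e$, and put $h=\bar g_{\theta_e}-\bar g_\theta$, $b=g_\theta-\bar g_\theta$ and

$$
A=\sum_{s\in P_e}\big(\|y_s-\bar g_\theta(z_s)\|^2-\|y_s-\bar g_{\theta_e}(z_s)\|^2\big).
$$

Pointwise, $\|b\|\le T^{-2}$, $\|h-\delta_e\|\le2T^{-2}$ and $\|h\|,\|\delta_e\|\le2c$. Expanding the squares therefore gives

$$
X(h)-2A=\sum_{s\in P_e}\big(\|h(z_s)\|^2-4\langle b(z_s),h(z_s)\rangle\big)\ge S_e-16c/T .
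$$

Exchanging $\theta$ and $\theta_e$ preserves their joint law with $\mathbb D_e$, leaves $S_e$ unchanged, and reverses the sign of $A$. Averaging over this exchange and using $\cosh\ge1$ gives the first inequality in

$$
\mathbb E\exp\frac{S_e-16c/T}{8\sigma^2}\le\mathbb E\exp\frac{S_e-16c/T+2A}{8\sigma^2}\le\mathbb E\exp\frac{X(h)}{8\sigma^2}\le M .
$$

The last inequality is (6) summed over the $M$ functions $g^j-\bar g_\theta$, one of which equals $h$. Summing over $e$ and applying Jensen's inequality yields $\mathbb E[B]\le\beta'$.

Now take $1/p=N+2B/r^2$ in the first inequality of (7). This gives $|J(r)|\le2Nd+4dB/r^2$ for $r\ge1/T$. Splitting the integral for $E_g$ at $\rho=1/T+2\sqrt{dB/T}$, we obtain

$$
E_g\le T\rho+4cNd+4dB/\rho\le1+4cNd+4\sqrt{dBT}.
$$

Take expectations, use Jensen's inequality, and apply Lemma 1. ∎

The leading term is now $8\sqrt{2\sigma^2dT\log(N_EM)}$. The corresponding term in Osband and Van Roy (2014, Theorem 1) is $8\sqrt{2\sigma^2\dim_E(g)\,T\log(8TM)}$.

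## 7. Conclusion

We proved the general regret bound for Bayesian MPC without confidence sets. After the usual telescoping of the cost-to-go, posterior matching and one exponential moment bound the error on past data, and random thinning transfers this bound to new data. Optimality of the controller was never used, so the proof applies equally to approximate MPC solutions and to any other measurable family of policies that satisfies Assumption 2.
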